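# A Short Proof of the Approximation Rate for Networks with Smooth Nonpolynomial Activation in Chebyshev-Weighted $L^p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Yang, and Jing showed that networks with one hidden layer of $n$ units approximate a Chebyshev-weighted Sobolev class of order $r$ on $[-1,1]^d$ with error $O(n^{-r/d})$, under conditions on all derivatives of the activation function. We give a short, self-contained proof for all $1\le p\le\infty$, assuming only that the activation is infinitely differentiable and not a polynomial on some open interval. The network is obtained by choosing neurons whose Taylor polynomials form a basis and shrinking their weights. No finite differences, ridge decomposition, or category argument are needed.

## 1. Introduction

A feedforward network with $d$ inputs, one hidden layer of $n$ units, and a linear output computes a function

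$$
\sum_{j=1}^{n}c_j\,\phi(a_j\cdot x+b_j),\qquad a_j\in\mathbb R^d,\quad b_j,c_j\in\mathbb R, \tag{1.1}
$$

where $\phi$ is the activation function. As $n$ varies, these functions are dense in the continuous functions on a cube when $\phi$ is continuous and sigmoidal [1], and more generally when it is continuous and not a polynomial [2]. The quantitative problem is to bound the error in terms of $n$.

Mhaskar [3] obtained the order $n^{-r/d}$ for Sobolev classes of smoothness $r$ when $\phi$ is smooth near a point at which none of its derivatives vanishes. Wang, Yang, and Jing [4, Theorem 3.2] gave the version with the Chebyshev weight, which is the theorem reproved here. Both papers approximate the target by a polynomial. They then realize each monomial as a limit of mixed finite differences in the weights, estimate the errors, and assemble the differences on a common grid.

The shortest earlier argument known to us is that of Pinkus [5, Theorem 6.8], for unweighted norms. It quotes Jackson's theorem, decomposes the polynomial into univariate polynomials along suitable directions, and uses difference quotients in each direction. To cover all smooth nonpolynomial activations, it also relies on the theorem of Corominas and Sunyer Balaguer [6], a Baire category result that supplies a point where no derivative vanishes. Recent, longer constructions [7, 8] give better control of the network parameters, for particular activations and unweighted $L^2$ Sobolev norms.

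In this paper we keep the passage through polynomials and replace the network construction by one observation: *the Taylor polynomials of single neurons span the polynomial space, so some of them form a basis.* Expanding $P(x/h)$ in this basis and substituting $hx$ for $x$ gives a network within $O(h)$ of $P$. This treats the whole polynomial at once, and the number of neurons is the dimension of the space. We also prove the required weighted Jackson inequality, so no approximation theorem is quoted.

Several ingredients have precedents. The closest is the work of Rolnick and Tegmark [9, Propositions 3.3 and 4.5]. They pass from Taylor matching to uniform approximation by rescaling, for homogeneous polynomials, and they obtain a basis of Taylor polynomials in one variable from a Vandermonde matrix. Chong [10] uses multivariate Vandermonde matrices for a related independence statement, and the neuron count in our Theorem 3.1 is stated in [11, Corollary 1]. Polynomial spaces as limits of dilated function spaces appear in de Boor and Ron [12]. Section 2 combines two classical devices, the cosine substitution (used in [3]) and smoothing by a band-limited kernel (see [13]). Our contribution is the simplified proof, and the rate itself is not new.

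## 2. Polynomial Approximation with the Chebyshev Weight

Let $Q=[-1,1]^d$ and $\omega(x)=\prod_{i=1}^d(1-x_i^2)^{-1/2}$. The space $L_{p,\omega}$ has the norm

$$
\|f\|_{p,\omega}=\Big(\int_Q|f(x)|^p\,\omega(x)\,dx\Big)^{1/p},
$$

with the essential supremum of $|f|$ when $p=\infty$. For an integer $r\ge1$ and $M>0$, put

$$
\Psi^{r,d}_{p,\omega}=\{f:\ \|D^\alpha f\|_{p,\omega}\le M\ \text{ for all }|\alpha|\le r\},
$$

where derivatives are taken in the weak sense in the interior of $Q$. Let $\mathcal P_m$ be the space of real polynomials in $d$ variables of total degree **less than** $m$. Every exponent lies in $\{0,\dots,m-1\}$, so $\dim\mathcal P_m\le m^d$.

**Theorem 2.1.** *Let $1\le p\le\infty$ and $f\in\Psi^{r,d}_{p,\omega}$. For every integer $m\ge1$ there is $P\in\mathcal P_m$ with*

$$
\|f-P\|_{p,\omega}\le C_0Mm^{-r}, \tag{2.1}
$$

*where $C_0$ depends only on $r$ and $d$.*

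*Proof.* Write $u^*(\theta)=u(\cos\theta_1,\dots,\cos\theta_d)$. For $2\pi$-periodic functions, let $\|\cdot\|_p$ be the $L^p$ norm on $[-\pi,\pi]^d$ with measure $2^{-d}d\theta$. Then

$$
\|u^*\|_p=\|u\|_{p,\omega},\qquad \partial_i(u^*)=-\sin\theta_i\,(\partial_iu)^*. \tag{2.2}
$$

The second formula holds for weak derivatives whenever $u,\partial_i u\in L_{p,\omega}\subset L^1(Q)$. Indeed, $u$ then has a representative that is absolutely continuous on almost every closed segment crossing $Q$ in direction $i$, and composition with the smooth, piecewise monotone cosine preserves absolute continuity.

Put $g=f^*$. By (2.2) and the product rule, each $D^\alpha g$ with $|\alpha|\le r$ is a sum of the functions $(D^\beta f)^*$, $\beta\le\alpha$, multiplied by fixed trigonometric polynomials. Hence $\|D^\alpha g\|_p\le C_1M$, with $C_1=C_1(r,d)$.

Fix a real function $\psi\in C^\infty(\mathbb R^d)$ that is even in each variable, equals $1$ near $0$, and vanishes when $\sum_i|\xi_i|\ge1$. By Fourier inversion, $\psi(\xi)=\int K(t)e^{i\xi\cdot t}dt$ for a real Schwartz function $K$ that is even in each variable. Evaluating $\psi$ and its derivatives at $0$ gives

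$$
\int_{\mathbb R^d}K(t)\,dt=1,\qquad \int_{\mathbb R^d}t^\alpha K(t)\,dt=0\quad(\alpha\ne0). \tag{2.3}
$$

The periodic function

$$
g_m(\theta)=\int_{\mathbb R^d}g(\theta+t/m)K(t)\,dt
$$

is even in each variable and has Fourier coefficients $\psi(k/m)\hat g(k)$. It is therefore a linear combination of products $\prod_i\cos k_i\theta_i$ with $k_i\ge0$ and $\sum_i k_i<m$. Since $\cos k_i\theta_i=T_{k_i}(\cos\theta_i)$, where $T_k$ is the Chebyshev polynomial of degree $k$, we have $g_m=P^*$ for some $P\in\mathcal P_m$.

For each $s\in\mathbb R^d$ and almost every $\theta$, Taylor's formula gives

$$
g(\theta+s)=\sum_{|\alpha|<r}\frac{s^\alpha}{\alpha!}D^\alpha g(\theta)
+\sum_{|\alpha|=r}\frac{s^\alpha}{\alpha!}\int_0^1r(1-\tau)^{r-1}D^\alpha g(\theta+\tau s)\,d\tau .
$$

(For weak derivatives, mollify $g$ and pass to the limit in $L^1$.) Set $s=t/m$ and integrate against $K(t)$. By (2.3), the first sum contributes exactly $g(\theta)$. Minkowski's inequality and translation invariance, applied to the second sum, give

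$$
\|P-f\|_{p,\omega}=\|g_m-g\|_p\le C_1Mm^{-r}\sum_{|\alpha|=r}\frac1{\alpha!}\int_{\mathbb R^d}|t^\alpha K(t)|\,dt .
$$

The last sum is finite and depends only on $r$ and $d$. ∎

## 3. Approximation by Networks with One Hidden Layer

Let $F_n$ be the set of functions (1.1). We make one assumption on $\phi:\mathbb R\to\mathbb R$.

**(A)** There is a nonempty open interval $I$ on which $\phi$ is infinitely differentiable and does not coincide with a polynomial.

The assumptions in [4] are $0<C_\phi\le|\phi^{(k)}(x)|\le l_k$ for all $k\ge0$, with the range of $x$ unspecified. They must be read locally, because on the whole line the lower bound on $|\phi'|$ contradicts the boundedness of $\phi$. They imply (A) if they hold on any open interval, even if the lower bounds are required at only one of its points. Condition (A) also holds for the logistic function and for $\tanh$.

As in [4], the error is measured by

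$$
\operatorname{dist}(\Psi^{r,d}_{p,\omega},F_n,L_{p,\omega})=\sup_{f\in\Psi^{r,d}_{p,\omega}}\ \inf_{G\in F_n\cap L_{p,\omega}}\|f-G\|_{p,\omega}.
$$

**Theorem 3.1.** *Assume (A), let $m\ge1$, and put $N=\dim\mathcal P_m$. Every $P\in\mathcal P_m$ is a uniform limit on $Q$ of networks in $F_N$ that are continuous on $Q$.*

*Proof.* For $u$ smooth near $0$, let $Ju\in\mathcal P_m$ be its Taylor polynomial at $0$ through degree $m-1$. For a neuron $u(x)=\phi(a\cdot x+b)$ with $a\in\mathbb R^d$ and $b\in I$,

$$
Ju(x)=\sum_{|\alpha|<m}\frac{\phi^{(|\alpha|)}(b)}{\alpha!}\,a^\alpha x^\alpha. \tag{3.1}
$$

These polynomials span $\mathcal P_m$. To see this, let a linear functional $\Lambda$ on $\mathcal P_m$ annihilate all of them. Applying $\Lambda$ to (3.1) and comparing coefficients of $a^\alpha$ gives $\phi^{(|\alpha|)}(b)\Lambda(x^\alpha)=0$ for all $b\in I$ and $|\alpha|<m$. By (A), no $\phi^{(k)}$ vanishes identically on $I$, so $\Lambda=0$.

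We may therefore choose such neurons $u_1,\dots,u_N$ for which $Ju_1,\dots,Ju_N$ is a basis. For $h>0$, expand

$$
P(x/h)=\sum_{j=1}^Nc_j(h)\,(Ju_j)(x). \tag{3.2}
$$

Each $c_j(h)$ is a polynomial in $1/h$ of degree less than $m$, so $c_j(h)=O(h^{1-m})$ as $h\to0$. Replace $x$ by $hx$ in (3.2). By Taylor's theorem, uniformly for $x\in Q$,

$$
\sum_{j=1}^Nc_j(h)\,u_j(hx)-P(x)=\sum_{j=1}^Nc_j(h)\,(u_j-Ju_j)(hx)=O(h^{1-m})\,O(h^m)=O(h). \tag{3.3}
$$

The sum on the left belongs to $F_N$. For small $h$ and $x\in Q$ it evaluates $\phi$ only inside $I$, so it is continuous on $Q$. ∎

The main theorem now follows.

**Theorem 3.2.** *Assume (A). For $1\le p\le\infty$ and all integers $r,d,n\ge1$,*

$$
\operatorname{dist}(\Psi^{r,d}_{p,\omega},F_n,L_{p,\omega})\le CMn^{-r/d}, \tag{3.4}
$$

*where $C$ depends only on $r$ and $d$.*

*Proof.* Take $m=\lfloor n^{1/d}\rfloor$, so that $\dim\mathcal P_m\le m^d\le n$ and $m\ge n^{1/d}/2$. Given $f\in\Psi^{r,d}_{p,\omega}$, choose $P$ by Theorem 2.1. Since $\omega$ is integrable, Theorem 3.1 shows that $P$ is a limit in $L_{p,\omega}$ of members of $F_n$. The distance from $f$ to $F_n$ is thus at most

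$$
\|f-P\|_{p,\omega}\le C_0Mm^{-r}\le2^rC_0Mn^{-r/d}.\qquad\blacksquare
$$

Two features of the proof deserve comment.

(i) Each degree may use a different threshold $b$ in the spanning argument. In a finite-difference construction, each additional threshold brings its own set of neurons. Here the choice of a basis leaves only $N$ neurons, however many thresholds were used to span. This is why the theorem of [6] is unnecessary.

(ii) As in [3], the hidden layer can be chosen independently of $f$, with output coefficients linear in $f$. The polynomial $P$ constructed in Theorem 2.1 is linear in $f$ and stays in a bounded subset of the finite-dimensional space $\mathcal P_m$. Estimate (3.3) is uniform on such subsets. For each $n$, one sufficiently small $h$ therefore serves the whole class, with $2C$ in place of $C$.

## 4. Conclusion

The bound $O(n^{-r/d})$ of [4] has been proved for all $1\le p\le\infty$ and every activation that is smooth and nonpolynomial on some open interval. The proof uses Taylor's formula twice: a dilated kernel takes the target to a polynomial, and a dilated family of neurons takes the polynomial to a network. The constant is independent of both $p$ and the activation. As in [4], the theorem controls the number of hidden units and places no bound on the output coefficients.
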